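# Random Seed States Need MPS Bond Dimension $2^{n/2-o(n)}$, Even with a Clifford Disentangler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirviniemi, Basheer and Cope proposed circuits of Gaussian $X$-rotations and CZ gates on Erdős–Rényi graphs as seeds for generative models, and gave evidence that tensor networks cannot approximate them. We prove a lower bound with the best possible exponent. Fix the angle variance and $\varepsilon>0$, and let the mean degree lie between a positive constant and $n/2$. After a constant number of layers, with high probability, a matrix product state (MPS) needs bond dimension $2^{(1/2-\varepsilon)n}$ to reach constant fidelity with the output, even with the help of a Clifford circuit tailored to the instance. At constant degree and large constant depth, the same is needed just to match the $k$-local features to precision $\delta$, for suitable constants $k$ and $\delta$. At the logarithmic depth and degree originally proposed, this extension fails: for fixed $k$ and inverse polynomial $\delta$, a matching MPS of bond dimension $O(\delta^{-2}\log n)$ exists. These are statements about representations, not about all classical algorithms.

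## I. Introduction

### A. Background and Motivation

Weakly entangled quantum computations can be simulated with tensor networks [2,3], so a proposal for quantum advantage has to produce a great deal of entanglement. In quantum machine learning this conflicts with a second requirement. Generic highly entangled states look alike to local observables, and many circuit families that avoid this concentration have turned out to be classically tractable [4].

Hirviniemi, Basheer and Cope [1] proposed a random circuit intended to meet both requirements. Its local expectation values, called *features*, are passed to a classical generative model. They prove that the features have inverse polynomial variance, which rules out what they call mode collapse. Their case against exact tensor network contraction rests on treewidth. For approximate methods, they report MPS simulations on up to 25 qubits.

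Treewidth does not bound the cost of approximation. Even a large entanglement entropy leaves a loophole, because modern simulators place a Clifford circuit on top of the tensor network to absorb entanglement [5,6]. These *Clifford-augmented* networks can handle random Clifford circuits doped with about $n$ non-Clifford gates [7,8]. They are a natural opponent for a circuit whose entangling gates are all Clifford and whose rotations are small.

In this paper we determine how far the tensor network claim of [1] can be strengthened. For the state, the bond dimension must have essentially the largest possible exponent, whichever Clifford circuit is used. A constant number of layers of constant mean degree suffices, which means $O(n)$ gates and features of constant variance. In that regime the bound even applies to reproducing the features of a sufficiently large constant locality. For the deeper and denser circuits of [1], we show that no such bound on the features can hold.

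Entanglement proportional to volume is known for expander graph states [9], for some depth-three dynamics on graphs [10], and for random circuits with $O(n\log^2 n)$ gates [11]. Those bounds concern partitions of the physical qubits, and a Clifford circuit disentangles a graph state completely. Haar random states resist all Clifford circuits by concentration of measure [12], but they suffer from mode collapse. Approximate designs with inverse polynomial error do not suffice, as they can have polynomial bond dimension [13]. The closest precedents we know for our bound on features are local Hamiltonians whose low-energy states are not stabilizer states, or need $\Omega(n)$ $T$ gates [14]. We are not aware of an earlier near-maximal bound against Clifford-augmented networks for circuits of linear size.

Several ingredients of our argument appear elsewhere. Self-orthogonal codes describe the moments of Clifford circuits [15,16], and [17] uses non-Clifford gates to suppress the unwanted codes. Splitting an operator by Pauli weight is the basis of Pauli propagation [18]. Treating second moments as a Markov chain on Pauli strings is standard [11], and the distinction between local and global MPS accuracy is studied in [19].

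Section II fixes the model. Section III states the entanglement bound and relates it to the subvolume law of [1]. Section IV gives the consequences for simulation, and Section V lists open questions. The longer proofs are in the appendices.

## II. Model Structure

### A. The Generative Circuit

Logarithms are base 2, and $h$ is the binary entropy. The circuit of [1] acts on $n$ qubits as
$$U=R_{L+2}R_{L+1}\,D_LR_L\cdots D_1R_1 .$$
For $l\le L+1$ we have $R_l=\bigotimes_j e^{-i\gamma_{l,j}X/2}$, and $R_{L+2}$ is the same with $Y$ in place of $X$. The layer $D_l$ applies CZ along the edges of an Erdős–Rényi graph $G_l\sim G(n,p)$. The angles have law $\mathcal N(0,\tau^2)$, with $\tau>0$ fixed throughout. All graphs and angles are independent, and probabilities refer to both.

The *original parameters* are $L=\lceil\log n\rceil$ and $p=\log n/n$. We write $\psi_x=U|x\rangle$ and $\psi=\psi_{0^n}$. The *$k$-local features* of a state are the expectations $\langle P\rangle$ of the Pauli strings of weight $|P|\le k$.

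### B. The Classical Ansatz

**Definition 1.** A unit vector $\phi$ is a *Clifford-augmented MPS* (CAMPS) of bond dimension $\chi$ if there is a Clifford unitary $C$ such that $C\phi$ has Schmidt rank at most $\chi$ between the first $j$ qubits and the rest, for every $j$.

The unitary $C$ may have any depth and may depend on the graphs and on the angles. Ordinary MPS in every qubit ordering are included. Every state has such a representation with $\chi=2^{\lfloor n/2\rfloor}$. If all the angles were multiples of $\pi/2$, then $\chi=1$ would suffice for $\psi$, whatever the treewidth.

## III. Entanglement without Mode Collapse

### A. Entanglement as Flatness of the Pauli Spectrum

**Theorem 1.** Fix $\tau,d,\varepsilon>0$. There are constants $L_0$ and $n_0$ such that, if $n\ge n_0$, $L\ge L_0$ and $d/n\le p\le 1/2$, the following holds with probability at least $1-2^{-n}$. For every input $x$, every Clifford unitary $C$ and every set $\Lambda$ of at most $n/2$ qubits, the reduced state $\sigma_\Lambda$ of $C\psi_x$ satisfies
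$$\operatorname{Tr}\sigma_\Lambda^2\le 2^{-|\Lambda|+\varepsilon n}.$$

For the original parameters, $\varepsilon n$ can therefore be replaced by $o(n)$.

The usual calculation of the average purity cannot prove this. Replacing each Gaussian by a symmetric variable on $\{0,\pm\pi/2\}$ with the same $\mathbb E\sin^2\gamma$ leaves every $\mathbb E\langle P\rangle^2$ unchanged, yet it makes the circuit Clifford. There are also $2^{\Theta(n^2)}$ choices of $C$ to control. We handle them together through the Pauli spectrum, which Clifford unitaries only permute, up to signs.

**Theorem 2.** Under the hypotheses of Theorem 1, with suitable $L_0$ and $n_0$, the following holds with probability at least $1-2^{-n}$. For every $x$, the Pauli expectations of $\psi_x$ can be written as $\langle P\rangle=a_P+b_P$, where
$$\sum_P a_P^2\le 2^{\varepsilon n},\qquad \max_P b_P^2\le 2^{-n+\varepsilon n}.$$

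A pure state has $\sum_P\langle P\rangle^2=2^n$. Thus all but an exponentially small fraction of the spectrum is nearly flat, as it is for a Haar random state [20]. The features that prevent mode collapse are carried by the small part $a$.

To prove Theorem 2, we delete low-weight Pauli strings at intervals during the evolution and bound a high moment of what remains. The random CZ gates force the copies of the circuit to form a self-orthogonal code, and the rotations force that code to be a pairing. Unitarity then bounds the contribution of each pairing. The details are in Appendix A.

*Proof of Theorem 1.* Apply Theorem 2 with $\varepsilon/2$. The purity is $2^{-|\Lambda|}\sum_P\langle C^\dagger PC\rangle^2$, summed over the $4^{|\Lambda|}\le2^n$ strings supported in $\Lambda$. Up to signs, the operators $C^\dagger PC$ are distinct Pauli strings. The sum is therefore at most $2\cdot2^{\varepsilon n/2}+2\cdot2^n2^{-n+\varepsilon n/2}$, which is below $2^{\varepsilon n}$ for large $n$. ∎

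### B. Connection with the Subvolume Law

Let $\rho_\Lambda$ be a reduced state of $\psi$. Ref. [1] distinguishes the subvolume law, $S(\rho_\Lambda)=o(|\Lambda|)$, from the weak subvolume law, $|\Lambda|-S(\rho_\Lambda)\ge1/\mathrm{poly}(n)$. Only the weak law is needed for trainability. For the original parameters, Theorem 1 excludes the stronger law for extensive subsystems of at most half the qubits. The next result excludes it for the logarithmic subsystems seen by the trainable circuit.

**Proposition 1.** For all parameters and every fixed set $\Lambda$,
$$\mathbb E\big[|\Lambda|-S(\rho_\Lambda)\big]\ge \frac{|\Lambda|\,e^{-\tau^2(L+2)}}{2\ln2}.$$
For the original parameters and $|\Lambda|=O(\log n)$, this expectation is $O(|\Lambda|n^{-\alpha})$ for some $\alpha=\alpha(\tau)>0$.

The proof is in Appendix C. The first inequality also shows that a loss linear in $n$ is unavoidable in Theorem 1 at constant depth.

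## IV. Classical Simulation Methods

### A. Approximating the State

**Corollary 1.** On the event of Theorem 1, let $\phi$ be a unit vector with fidelity $F=|\langle\phi|\psi_x\rangle|^2$. Suppose that $C\phi$ has Schmidt rank $r$ across $\Lambda$, for a Clifford $C$ and $|\Lambda|\le n/2$. Then $r\ge F^2\,2^{|\Lambda|-\varepsilon n}$. In particular, a CAMPS must have
$$\chi\ge F^2\,2^{\lfloor n/2\rfloor-\varepsilon n}.$$

*Proof.* The fidelity is at most the sum of the $r$ largest eigenvalues of $\sigma_\Lambda$. By Cauchy–Schwarz, this sum is at most $(r\operatorname{Tr}\sigma_\Lambda^2)^{1/2}$. ∎

The exponent $1/2$ is optimal. At constant fidelity and small $\varepsilon$, the corollary also gives bond dimension $\Omega(2^{(1/3-\varepsilon)n})$ for binary tree networks and $2^{\Omega(\sqrt n)}$ for PEPS on a square grid, with or without a Clifford circuit.

### B. Approximating the Features

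A generative model sees only the features, so a simulator could give up on fidelity. At constant depth this does not reduce the exponent.

**Theorem 3.** Fix $\tau,d,\varepsilon>0$ and let $p=d/n$. For every sufficiently large constant $L$, there are constants $k$ and $\delta>0$ such that the following holds for large $n$ with probability at least $1-\varepsilon$. If a CAMPS of bond dimension $\chi$, or any mixture of such states, matches all $k$-local features of $\psi$ to within $\delta$, then $\chi\ge2^{(1/2-\varepsilon)n}$.

The reason is that these features nearly determine the state, as we show in Appendix B. The theorem concerns methods that store one global state. At constant depth, a typical individual feature can still be computed from its light cone.

The original parameters were chosen to make light cones large. Their effect on global representations is the opposite of what one might expect.

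**Theorem 4.** Take the original parameters and fix $\tau$ and $k$. There is $c>0$ such that the following holds with probability $1-o(1)$. For every $\delta\in[n^{-c\log n},1]$, some ordinary MPS of bond dimension $O(\delta^{-2}\log n)$ matches all $k$-local features of $\psi$ to within $\delta$.

Here the last CZ layer dephases every small subsystem almost perfectly, so a superposition of a few product states reproduces the features. The construction, given in Appendix C, uses samples from the circuit. It proves existence and is not a classical algorithm.

## V. Conclusions and Further Directions

The seed states of [1] are as hard for MPS as any states can be, up to $o(n)$ in the exponent, and Clifford disentanglers do not help. For the original parameters, however, no bond dimension argument can show that features of fixed locality are hard at inverse polynomial precision. Any hardness must lie in finding the small tensor network.

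Our constant $L_0$ is large, and the results are asymptotic. Proposition 1 shows that $L_0$ must grow at least like $\log(1/\varepsilon)$, and we do not know whether that order suffices. It would also be interesting to find the smallest locality at which the features of the original model certify exponential bond dimension.

## Appendix A: Flatness of the Pauli Spectrum

In this appendix we prove Theorem 2. Fix an even integer $t$ and a number $0<\eta<1/2$, to be chosen later. Constants may depend on $t,\eta,\tau,d$, but not on $n$ or $p$.

Identify an operator $A$ with the vector $|A\rangle=\sum_{x,y}A_{xy}|x\rangle|y\rangle$, whose length is the Hilbert–Schmidt norm $\|A\|_2$. Conjugation by $W$ becomes $W\otimes\overline W$. The vector $|A\rangle^{\otimes t}$ has $2t$ *legs* of $n$ qubits each. Put $e_a=1$ if leg $a$ is a row index and $e_a=-1$ if it is a column index. Regrouping by qubit position gives $n$ *sites*, each with a basis indexed by $\mathbb F_2^{2t}$.

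A *block* $W$ consists of a layer of $X$-rotations, a CZ layer, and another layer of $X$-rotations. Its moment operator is
$$\mathcal K=\mathbb E\,(W\otimes\overline W)^{\otimes t}=\mathsf R^{\otimes n}\,\mathsf D\,\mathsf R^{\otimes n},$$
where
$$\mathsf R=\mathbb E\,e^{-i\gamma J/2}=e^{-\tau^2J^2/8},\qquad J=\sum_{a=1}^{2t}e_aX_a .$$
A CZ gate on qubits $i,j$ multiplies the basis vector $(y_1,\dots,y_n)$ by $(-1)^{y_i\cdot y_j}$. Hence $\mathsf D$ is diagonal, with entries
$$\mathsf D(y)=(1-2p)^{\#\{i<j\,:\,y_i\cdot y_j=1\}}\in[0,1].$$

We first find the single-site vectors compatible with both kinds of layer. A subspace $T\subseteq\mathbb F_2^{2t}$ is *self-orthogonal* if $T\subseteq T^\perp$.

**Lemma A.1.** Let $T$ be self-orthogonal. The space of vectors that are supported on $T$ and annihilated by $J$ has dimension at most one. If it is nonzero, it is spanned by a product $\pi_T$ of Bell states over a perfect matching of the legs. Each pair consisting of a row leg and a column leg carries $(|00\rangle+|11\rangle)/\sqrt2$.

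*Proof.* Let $v\ne0$ be such a vector. Then $Z^uv=v$ for all $u\in T^\perp$. In the Hadamard basis, indexed by $w$, the operator $Z^u$ translates $w$ by $u$, and $J$ multiplies by $\sum_ae_a(-1)^{w_a}$. So the coefficients of $v$ are constant on cosets of $T^\perp$, and each coset $w+T^\perp$ in their support satisfies
$$\sum_a e_a(-1)^{w_a}(-1)^{u_a}=0\qquad\text{for all }u\in T^\perp .$$

Put legs $a,b$ in the same class if $u_a=u_b$ throughout $T^\perp$. Distinct characters of $T^\perp$ are linearly independent, so $\sum_a e_a(-1)^{w_a}$ vanishes on each class. Every class therefore has at least two legs, and there are at most $t$ classes. The number of classes is also at least $\dim T^\perp\ge t$. Hence the classes are $t$ pairs, and $T^\perp$ consists of all vectors that are constant on pairs.

On a pair, the equation $e_a(-1)^{w_a}+e_b(-1)^{w_b}=0$ determines $w_a+w_b$. The coset is thus unique. Its uniform superposition is a product of states $(|{++}\rangle+|{--}\rangle)/\sqrt2$ on pairs with $e_a\ne e_b$, and $(|{+-}\rangle+|{-+}\rangle)/\sqrt2$ on the others. ∎

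When $\pi_T$ exists, the products of Bell states over its matching form an orthonormal basis of one site. Let $Q_T$ project onto the span of the $n$-site product basis vectors that differ from $\pi_T$ on at most $\eta n$ sites. Otherwise set $Q_T=0$.

Let $\Pi$ be the Hilbert–Schmidt projection onto the span of the Pauli strings of weight at most $\eta n$. Both $Q_T$ and $\Pi$ have rank at most
$$M=2^{(h(\eta)+2t\eta)n}.$$

**Lemma A.2.** There is $c>0$ such that, for large $n$ and $d/n\le p\le1/2$,
$$\mathcal K=\mathcal F+\mathcal E,\qquad \mathcal F=\sum_TQ_TF_TQ_T,\qquad\|\mathcal E\|\le2^{-cn}.$$
The sum runs over self-orthogonal subspaces, and each $F_T$ is Hermitian with $\|F_T\|\le1$.

*Proof.* Let $\Delta_T$ be the diagonal single-site operator equal to $1$ on $T$ and $1/2$ elsewhere, and put $B_T=\Delta_T\mathsf R$. This is a contraction. It preserves the norm of $v$ exactly when $Jv=0$ and $v$ is supported on $T$.

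By Lemma A.1, the only possible eigenvector of $B_T^\dagger B_T$ with eigenvalue $1$ is $\pi_T$. There are finitely many $T$, so all other eigenvalues are at most $\kappa^2$ for a constant $\kappa<1$. Taking tensor powers gives
$$\|B_T^{\otimes n}(1-Q_T)\|\le\kappa^{\eta n}.$$

Choose $\beta\in(0,1)$ with $2^\beta\kappa^\eta<1$. Call a value in $\mathbb F_2^{2t}$ *frequent* in $y=(y_1,\dots,y_n)$ if it occurs at least $\beta4^{-t}n$ times. At most $\beta n$ sites carry values that are not frequent.

Suppose two frequent values, possibly equal, have inner product $1$. Then $\Omega(n^2)$ pairs of sites have inner product $1$, and $\mathsf D(y)\le e^{-\Omega(pn^2)}\le e^{-\Omega(n)}$. Otherwise the frequent values span a self-orthogonal subspace $T$. Sorting the entries of $\mathsf D$ in this way gives $\mathsf D=\mathsf D_*+\sum_T\mathsf D_T$, with
$$\|\mathsf D_*\|\le e^{-\Omega(n)},\qquad\|\mathsf D_T\|\le1,\qquad\|\mathsf D_T(\Delta_T^{\otimes n})^{-1}\|\le2^{\beta n}.$$

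Set $F_T=\mathsf R^{\otimes n}\mathsf D_T\mathsf R^{\otimes n}$. Then $\|F_T(1-Q_T)\|\le(2^\beta\kappa^\eta)^n$. Since $F_T$ is Hermitian, it follows that $\|F_T-Q_TF_TQ_T\|\le2(2^\beta\kappa^\eta)^n$. Summing these errors and the contribution of $\mathsf D_*$ proves the claim. ∎

**Lemma A.3.** For every $T$ and every operator $A$,
$$\big\|Q_T|A\rangle^{\otimes t}\big\|\le\sqrt M\,2^{-tn/2}\,\|A\|_1^t .$$
If $\Pi A=0$, the same bound holds with $\|A\|_2$ in place of the trace norm $\|A\|_1$.

*Proof.* Up to a phase, each basis vector in the definition of $Q_T$ has the form $2^{-tn/2}\bigotimes_{\{a,b\}}|O_{ab}\rangle$, with one $n$-qubit Pauli string for each pair of legs. If the pair consists of a row leg and a column leg, then $|O_{ab}|\le\eta n$ by Lemma A.1.

The overlap of this vector with $|A\rangle^{\otimes t}$ is $2^{-tn/2}$ times a product over closed loops. A loop through $j$ copies contributes $\operatorname{Tr}(A_1O_1\cdots A_jO_j)$, where each $A_i$ is $A$ or its transpose and each $O_i$ is unitary. For $j\ge2$, its modulus is at most $\|A\|_2^j\le\|A\|_1^j$.

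A loop with $j=1$ joins the two legs of one copy. Up to a phase it equals $\operatorname{Tr}(AO)$ with $|O|\le\eta n$. This is at most $\|A\|_1$ in modulus, and it vanishes if $\Pi A=0$. The loop lengths sum to $t$, and there are at most $M$ basis vectors. ∎

*Proof of Theorem 2.* Choose an even $t\ge12/\varepsilon$. Then choose $\eta$ so small that $M^{1+t/2}\le2^n$, which implies $M\le2^{\varepsilon n/6}$. With $c$ from Lemma A.2, put $m=\lceil t/c\rceil$ and $L_0=2m$.

The circuit contains the $m$ independent blocks $W_i=R_{2i}D_{2i-1}R_{2i-1}$. Condition on all the other gates, so that
$$U=V_mW_m\cdots V_1W_1$$
with fixed unitaries $V_i$. Fix the input $\rho_0=|x\rangle\langle x|$.

*The deleted part.* Define a *censored* evolution by applying $1-\Pi$ immediately before and after each block. At any stage, let $\rho$ be the true state and $\tilde\rho$ the censored operator. Unitary steps preserve $\|\rho-\tilde\rho\|_2$. A censoring step replaces $\rho-\tilde\rho$ by the orthogonal sum $(1-\Pi)(\rho-\tilde\rho)+\Pi\rho$, and
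$$\|\Pi\rho\|_2^2=2^{-n}\sum_{|O|\le\eta n}\operatorname{Tr}(O\rho)^2\le M2^{-n}.$$
At every stage we therefore have
$$\|\rho-\tilde\rho\|_2^2\le2mM2^{-n},\qquad\|\tilde\rho\|_1\le1+\sqrt{2mM}.\tag{A1}$$

At the end of the circuit, set $a_P=\operatorname{Tr}P(\rho-\tilde\rho)$ and $b_P=\operatorname{Tr}P\tilde\rho$. Both are real. By (A1), $\sum_Pa_P^2\le2mM\le2^{\varepsilon n}$ for large $n$.

*The remaining part.* Independence of the blocks gives
$$\mathbb E\,b_P^t=\langle P|^{\otimes t}\,\mathcal V_m\mathcal K\,\mathcal V_{m-1}\cdots\mathcal V_1\mathcal K\,\mathcal V_0\,|\rho_0\rangle^{\otimes t},$$
where the contractions $\mathcal V_i$ collect the fixed unitaries and the censoring steps. For $S\subseteq\{1,\dots,m\}$, let $\mu_S$ be this expression with $\mathcal K$ replaced by $\mathcal F$ at the positions in $S$. Thus $\mu_\emptyset=\mathbb E\,b_P^t$.

The alternating sum of the $\mu_S$ has $\mathcal E=\mathcal K-\mathcal F$ at every position. Since $\|P\|_2=2^{n/2}$ and $\|\rho_0\|_2=1$,
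$$\Big|\sum_S(-1)^{|S|}\mu_S\Big|\le2^{tn/2}2^{-cmn}\le2^{-tn/2}.\tag{A2}$$

Now let $S\neq\emptyset$. The vector to the right of the rightmost $\mathcal F$ is $|r\rangle=\mathbb E|\tilde\rho\rangle^{\otimes t}$, where $\tilde\rho$ is the censored operator at that stage. The vector to the left of the leftmost $\mathcal F$ is the adjoint of $|\ell\rangle=\mathbb E|\tilde P\rangle^{\otimes t}$, where $\tilde P$ is $P$ evolved backwards with censoring. We have $\|\tilde P\|_2\le2^{n/2}$. Also $\Pi\tilde P=0$, because the last map applied to it is $1-\Pi$. Lemma A.3 and (A1) give
$$\|Q_T\ell\|\le\sqrt M,\qquad\|Q_Tr\|\le\sqrt M\,2^{-tn/2}\big(1+\sqrt{2mM}\big)^t .$$

Since $\|\mathcal K\|\le1$ and $\|\mathcal F\|\le2$, whatever lies between the two outermost copies of $\mathcal F$ has norm at most $2^m$. Whether or not those copies coincide,
$$|\mu_S|\le2^m\Big(\sum_T\|Q_T\ell\|\Big)\Big(\sum_T\|Q_Tr\|\Big)=O\big(M^{1+t/2}2^{-tn/2}\big).$$
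There are constantly many sets $S$, so (A2) yields $\mathbb E\,b_P^t=O(2^n2^{-tn/2})$.

As $t$ is even, Markov's inequality gives
$$\Pr\big[b_P^2>2^{-n+\varepsilon n}\big]=O\big(2^{n-\varepsilon tn/2}\big)=O(2^{-5n}).$$
A union bound over the $4^n$ strings and $2^n$ inputs leaves failure probability $O(4^{-n})\le2^{-n}$. The bound is uniform in the $V_i$, so the conditioning can be removed. ∎

## Appendix B: Features at Constant Depth

We use the standard parent Hamiltonian of a shallow circuit, as in arguments about low-energy states [14].

*Proof of Theorem 3.* Take $L$ large enough for Theorem 1 to hold with $\varepsilon/3$. Choose $0<\eta\le1/8$ with $h(4\eta)\le\varepsilon/4$, and set
$$k=\Big\lceil\frac{2(1+d)^L}{\eta\varepsilon}\Big\rceil,\qquad\delta=\eta2^{-k}.$$

The operator $H_j=UZ_jU^\dagger$ has expectation $1$ in $\psi$. CZ gates commute, so its support lies in the set obtained from $\{j\}$ by adding neighbours in $G_1$, then in $G_2$, and so on. This set has expected size at most $(1+d)^L$. By Markov's inequality, with probability at least $1-\varepsilon/2$, all but $\eta n$ of the $H_j$ act on at most $k$ qubits. Assume this event and that of Theorem 1.

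Each such $H_j$ is a combination of at most $4^k$ Pauli strings whose squared coefficients sum to $1$. The absolute values of the coefficients sum to at most $2^k$. A state $\omega$ that matches the features therefore has $\operatorname{Tr}(H_j\omega)\ge1-\eta$ for these $j$.

Measuring $U^\dagger\omega U$ in the computational basis thus gives expected Hamming weight at most $2\eta n$. The same holds for at least one component $\phi$ of the mixture $\omega$. For that component, the weight is at most $4\eta n$ with probability at least $1/2$. There are at most $2^{h(4\eta)n}$ such strings, so some $x$ satisfies
$$|\langle\phi|\psi_x\rangle|^2\ge2^{-\varepsilon n/4-1}.$$
Corollary 1 now gives $\log\chi\ge n/2-5\varepsilon n/6-3$, which is at least $(1/2-\varepsilon)n$ for large $n$. ∎

## Appendix C: Features at Logarithmic Depth

Let $\rho_l'$ and $\rho_l$ be the states just before and just after $D_l$, for the input $0^n$. Both remaining results follow from a second moment bound.

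**Lemma C.1.** For the original parameters there is $\alpha=\alpha(\tau)>0$ such that, for large $n$ and every Pauli string $P$,
$$\mathbb E\langle P\rangle^2\le n^{-\alpha|P|}+e^{-\alpha\sqrt n}$$
in both $\rho_L'$ and $\rho_L$.

*Proof.* Let $s=\mathbb E\sin^2\gamma\in(0,1/2)$. Suppose that $\mathbb E\langle P\rangle^2\le\lambda^{|P|}+\xi$ in $\rho_l'$ for all $P$, where $n^{-1/2}\le\lambda\le1-s$. This holds for $l=1$ with $\lambda=1-s$ and $\xi=0$.

Let $P$ have $a$ factors from $\{X,Y\}$ and $b$ factors $Z$. Conjugation by $D_l$ keeps those $a$ factors in $\{X,Y\}$. At every other position it exchanges $I$ and $Z$ independently with probability
$$q=\tfrac12\big(1-(1-2p)^a\big),\qquad \tfrac14\min(pa,1)\le q\le\tfrac12 .$$
Hence
$$\mathbb E\,\lambda^{|D_lPD_l|}=\lambda^a\big(\lambda+q(1-\lambda)\big)^b\big(1-q(1-\lambda)\big)^{n-a-b}.$$
If $a+b\ge\lambda n/4$, this is at most $(1-s/2)^{a+b}\le e^{-s\sqrt n/8}$. Otherwise it is at most
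$$\lambda^{a+b}\exp\!\big[q(1-\lambda)(b/\lambda-3n/4)\big]\le\lambda^{a+b}e^{-qsn/2}\le\lambda^{a+b}2^{-a}+e^{-sn/8},$$
where the last step uses $pn\to\infty$. Since $D_l$ is independent of $\rho_l'$, in the state $\rho_l$ we obtain
$$\mathbb E\langle P\rangle^2\le\lambda^{|P|}2^{-a}+\xi+e^{-s\sqrt n/8}.$$

Because $\mathbb E\sin\gamma\cos\gamma=0$, the next rotation layer acts on second moments by exchanging $Y$ and $Z$ independently with probability $s$. It preserves the weight, and each non-identity factor ends in $\{X,Y\}$ with probability at least $s$. The average of $2^{-a}$ is thus at most $(1-s/2)^{|P|}$.

The hypothesis therefore holds for $l+1$, with $\lambda$ replaced by $\max\{(1-s/2)\lambda,n^{-1/2}\}$ and $\xi$ increased by $e^{-s\sqrt n/8}$. Iterating up to $L=\lceil\log n\rceil$ proves the lemma. ∎

*Proof of Proposition 1.* Subadditivity and Pinsker's inequality give
$$|\Lambda|-S(\rho_\Lambda)\ge\frac1{2\ln2}\sum_{j\in\Lambda}\langle Z_j\rangle^2 .$$
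By [1, Theorem B.1], $\mathbb E\langle Z_j\rangle=e^{-\tau^2(L+2)/2}$. Jensen's inequality gives the lower bound.

For the upper bound, $S(\rho_\Lambda)\ge-\log\operatorname{Tr}\rho_\Lambda^2$ implies $|\Lambda|-S(\rho_\Lambda)\le\log\sum_P\langle P\rangle^2$, summed over strings supported in $\Lambda$. The final rotations do not change this sum. By Jensen's inequality and Lemma C.1, the expectation is at most
$$\log\big[(1+3n^{-\alpha})^{|\Lambda|}+4^{|\Lambda|}e^{-\alpha\sqrt n}\big]=O(|\Lambda|n^{-\alpha}).\qquad∎$$

*Proof of Theorem 4.* Take a set of $a$ vertices, with $1\le a\le k$. Let $N$ count the outside vertices that have an odd number of $G_L$-neighbours in it. This variable is binomial with mean $(1-o(1))a\log n$, so for large $n$,
$$\Pr\big[N\le\tfrac1{20}\log n\big]\le10^{(\log n)/20}\,\mathbb E\,10^{-N}\le n^{0.17-1.29a}.$$
There are at most $n^a$ such sets. With probability $1-o(1)$, all of them have $N>\frac1{20}\log n$.

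On this event, conjugation by $D_L$ maps every non-diagonal string of weight at most $k$ to a string of weight at least $\frac1{20}\log n-k$. The state $\rho_L'$ is independent of $G_L$. Lemma C.1, Markov's inequality and a union bound show that, with probability $1-o(1)$, all non-diagonal $k$-local features of $\rho_L$ have modulus $n^{-\Omega(\log n)}$. For small enough $c$, they are at most $\delta'=3^{-k}\delta$.

Corollary 1, with $r=1$ and $\varepsilon=1/20$, bounds the fidelity of $\psi$ with every product state by $2^{-n/5}$. The final rotations preserve product states. So, with probability $1-o(1)$, every computational basis outcome of $\rho_L$ has probability at most $2^{-n/5}$.

Fix an instance with these properties. Draw $\chi$ independent outcomes $x_1,\dots,x_\chi$ from $\rho_L$. By Hoeffding's inequality, some $\chi=O(k\delta'^{-2}\log n)$ ensures, with probability at least $1/2$, that the empirical means of all diagonal strings of weight at most $k$ are accurate to $\delta'$. The probability that two outcomes lie within Hamming distance $k$ is at most $\chi^2(n+1)^k2^{-n/5}=o(1)$. Choose outcomes that are both accurate and separated, and put
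$$\phi=\chi^{-1/2}\sum_{i=1}^\chi|x_i\rangle .$$

This is a normalised MPS of bond dimension at most $\chi$. Its diagonal $k$-local features are the empirical means, and its non-diagonal ones vanish. It therefore matches the $k$-local features of $\rho_L$ to within $\delta'$.

Finally, apply $R_{L+2}R_{L+1}$, which preserves the bond dimension. In the Heisenberg picture it turns a string of weight at most $k$ into at most $3^k$ strings with the same support and coefficients of modulus at most $1$. The resulting MPS matches every $k$-local feature of $\psi$ to within $\delta$. ∎
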